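\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Random Muller games: who wins, and how hard it is to tell}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Muller game is played on a bipartite directed graph with $n$ positions. Player 0 wins a play if the set of positions seen infinitely often belongs to a given family $\Omega$. We ask what happens when $\Omega$ is random. Suppose that the owners of the positions, the edges, and the members of $\Omega$ are chosen by independent fair coins. We prove that, with probability tending to $1$, the player who owns fewer positions wins from every position. So the winner can be guessed without reading the winning condition. Certainty is far more expensive. We give an algorithm that never errs, reads $\Omega$ through membership queries, and with high probability runs in time $2^{n/2+o(n)}$ on these games. We prove that no error-free algorithm has a smaller exponent. The best bound previously available was $2^n n^{O(1)}$. When the graph is chosen by an adversary and only $\Omega$ is random, even guessing the winner is hard. It is PSPACE-hard, and on some graphs success with probability $2/3$ needs $2^{cn/\log n}$ queries, for a constant $c>0$. The results use no complexity assumptions.
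\end{abstract}

\section{Introduction}

Muller games are a basic model in the verification and synthesis of reactive systems. Liang, Khoussainov and Xiao \cite{LKX23} decide them in time single exponential in the number of positions. They motivate their algorithms by a counting argument: a randomly selected game has a large winning condition, so algorithms designed for small conditions do not help with it. This raises a question that, as far as we know, has not been studied. \emph{Who wins a randomly selected Muller game, and how much of its winning condition must be read to find out?}

We keep the conventions of \cite{LKX23}. In particular, arenas are bipartite.

\begin{definition}
An {\bf arena} $\mathcal A=(V_0,V_1,E)$ consists of disjoint finite sets $V_0,V_1$ of {\bf positions} and of edges $E\subseteq (V_0\times V_1)\cup(V_1\times V_0)$ that give each position a successor. We write $V=V_0\cup V_1$, $n=|V|$ and $n_\sigma=|V_\sigma|$. A {\bf Muller game} is a pair $(\mathcal A,\Omega)$ with $\Omega\subseteq 2^V$. We put $\Omega_0=\Omega$ and $\Omega_1=2^V\setminus\Omega$.
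\end{definition}

Player $\sigma\in\{0,1\}$ moves a token along an edge whenever it is in $V_\sigma$. The other player is Player $\bar\sigma$. The resulting infinite path $\rho$ is a {\bf play}, and $\Inf(\rho)$ is the set of positions that it visits infinitely often. Player $\sigma$ wins $\rho$ if $\Inf(\rho)\in\Omega_\sigma$. From each position one of the players has a winning strategy. To {\bf decide} the game is to name this player for each position.

\begin{definition}\label{D:random}
Fix a constant $0<\eps\le 1/2$.
\begin{enumerate}
\item A condition $\Omega$ is {\bf $\eps$-random} if the events $X\in\Omega$, for $X\subseteq V$, are independent and have probabilities in $[\eps,1-\eps]$. It is {\bf uniform} if $\eps=1/2$.
\item Let $V_0,V_1$ be given, with $n_0,n_1\ge n/3$. A {\bf random arena} contains each of the $2n_0n_1$ possible edges independently with probability $1/2$.
\item In a {\bf fair game} on $n$ positions, independent fair coins choose first the owner of each position, then the edges between the two sides, and then the members of $\Omega$.
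\end{enumerate}
\end{definition}

The probabilities in (1) may depend on $X$ and on the arena. For example, one obtains an $\eps$-random condition from an arbitrary condition by changing the status of each set with probability $\eps$. In (2) and (3), a position without successors occurs with exponentially small probability, and we count this outcome as a failure in all statements. Throughout, $n$ is sufficiently large and implied constants may depend on $\eps$.

An algorithm receives the arena and has random access to the table of $\Omega$. Thus it makes {\bf queries} of the form ``is $X\in\Omega$?''. It is {\bf error-free} if its output is correct on every run and every game.

\section{Background}

\subsection{Known results}

The classical algorithms for Muller games are the recursive procedures of McNaughton \cite{McN} and Zielonka \cite{Zie}. The algorithm of \cite{LKX23} takes time $O(3^n n)$, and its authors later reduced this to $O(2^n n|E|)$ \cite{LKX25}. Another line of work, begun by Horn \cite{Horn} and continued in \cite{CR,LKTX}, gives algorithms that are polynomial in $n$ and $|\Omega|$. The best of these bounds are quadratic in $|\Omega|$, which means about $4^n$ for a random condition. Hunter and Dawar \cite{HD} proved PSPACE-hardness for several succinct ways of presenting a condition. Their reductions design the condition together with the arena.

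Random instances have been studied for other objectives. The closest work is by Combes and Touati \cite{CT}, who consider parity games on random graphs with owners chosen by fair coins. They show that, when the degree grows, the owner of the starting position wins with high probability. Their graphs are not bipartite, and their method rests on cycles controlled by a single player, which do not exist in our setting. Bahmani et al.\ \cite{Bah} randomise the owners on a fixed graph, for reachability, parity and energy objectives. For mean-payoff and discounted games, random perturbation of the weights yields polynomial time algorithms on every graph \cite{ACL}; see also \cite{LS}. Section \ref{S:App} shows that Muller games behave differently.

\subsection{Basic concepts}

We write $E(X)$ for the set of successors of members of $X$, and $X-x$ for $X\setminus\{x\}$.

\begin{definition}
A {\bf subarena} is a nonempty set $X\subseteq V$ in which each position has a successor. A {\bf $\sigma$-trap of $X$} is a subarena $Y\subseteq X$ with $E(Y\cap V_\sigma)\cap X\subseteq Y$. Following \cite{LKX23}, a player {\bf fully wins} $X$ if this player wins the game restricted to $X$ from all positions of $X$.
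\end{definition}

A $\sigma$-trap of a $\sigma$-trap of $X$ is a $\sigma$-trap of $X$. If Player $\sigma$ fully wins $X$, then the same strategies fully win each $\sigma$-trap of $X$. We also need the following fact from \cite[Section 4]{LKX23}, which goes back to \cite{McN,Zie}.

\begin{lemma}\label{L:known}
If Player $\sigma$ does not fully win the subarena $X$, then Player $\bar\sigma$ fully wins some $\sigma$-trap of $X$. If in addition $X\in\Omega_\sigma$, this trap can be chosen different from $X$.
\end{lemma}

We use Chernoff's bounds in this form. Let $S$ be a sum of independent indicators. If $\mathbb E S\ge\mu$, then $\Pr[S\le\mu/2]\le e^{-\mu/8}$. If $\mathbb E S\le\mu$, then $\Pr[S\ge2\mu]\le e^{-\mu/3}$.

\section{Our contribution}

The paper has three main results.

\begin{itemize}
\item \emph{The winner.} Take a random arena and an $\eps$-random condition. If $|n_0-n_1|\ge C_\eps\log n$, then with high probability the player with fewer positions fully wins (Theorem \ref{T:winner}). This holds even when $99\%$ of all sets are winning for the opponent. A fair game has such a gap with probability $1-O(\log n/\sqrt n)$. We do not determine the winner for smaller gaps.

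\item \emph{The cost of certainty.} Under the same assumptions, an error-free algorithm decides the game, with high probability, in time $2^{\min(n_0,n_1)+o(n)}$ (Theorem \ref{T:upper}). It therefore reads only about the square root of the number of entries of $\Omega$, or fewer. The exponent is optimal (Theorem \ref{T:lower}).

\item \emph{Arbitrary arenas.} No comparable rule for guessing exists on arbitrary arenas. Finding the likely winner under an $\eps$-random condition is PSPACE-hard (Theorem \ref{T:pspace}). On some arenas, guessing the winner under a uniform condition takes $2^{cn/\log n}$ queries (Theorem \ref{T:guess}).
\end{itemize}

The idea behind these results is that a random condition makes the game a war of attrition. A player who dislikes the current infinity set can repair it by giving up one move, because there are many moves to choose from. The player who first runs out of moves loses. Player 0 moves \emph{into} $V_1$, so she has the larger supply exactly when $V_0$ is the smaller side. The difficulty is that the opponent knows $\Omega$ and can steer towards the rare sets that have no cheap repair. Lemma \ref{L:reply} shows that one step of lookahead prevents this.

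The table compares our bounds with the earlier ones known to us. Our bounds for fair games hold with high probability.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Previously & This paper\\ \hline\hline
Fair games, guessing & $O(2^n n|E|)$ \cite{LKX25} & compare $n_0$ with $n_1$\\ \hline
Fair games, error-free time & $O(2^n n|E|)$ \cite{LKX25} & $2^{n/2+O(\sqrt n\log^{3/2}n)}$\\ \hline
Fair games, error-free lower bound & none & $2^{n/2-O(\sqrt n\log n)}$\\ \hline
Worst arena, uniform $\Omega$, guessing & no lower bound & PSPACE-hard; $2^{cn/\log n}$ queries\\ \hline
\end{tabular}
\end{center}

\section{Deciding random Muller games}

We begin with a property of random families that does not involve the edges. Fix a player $\sigma$ and linearly ordered sets $U_1,\dots,U_p\subseteq V$, called {\bf pools}, where $1\le p\le n$. Put
\[
t(m)=\left\lceil 32\eps^{-1}\sqrt{pm\ln n}\,\right\rceil .
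\]

\begin{definition}
Let $X\subseteq V$ be nonempty. A pool $U$ is {\bf available} in $X$ if $|X\cap U|\ge t(|X|)$. Its {\bf window} $T_U(X)$ then consists of the first $t(|X|)$ members of $X\cap U$.
\begin{enumerate}
\item $X$ is {\bf $U$-poor} if $U$ is available in $X$ and fewer than $\eps t(|X|)/4$ positions $y\in T_U(X)$ satisfy $X-y\in\Omega_\sigma$.
\item A set is {\bf rich} if it is not $U$-poor for any pool $U$.
\item A set $Y$ is {\bf safe} if $Y\in\Omega_\sigma$ and $Y-x$ is rich for all $x\in Y$.
\end{enumerate}
\end{definition}

Each of these properties can be tested in polynomial time.

\begin{lemma}\label{L:reply}
Let $\Omega$ be $\eps$-random. With probability at least $1-n^{-\ln n}$, the following hold for every set $X$ and every pool $U$ available in $X$.
\begin{enumerate}
\item[(a)] There is $y\in T_U(X)$ such that $X-y$ is rich.
\item[(b)] If $X$ is rich, there is $y\in T_U(X)$ such that $X-y$ is safe.
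\end{enumerate}
\end{lemma}

\begin{proof}
We first show that poor sets do not cluster. Fix a pool $U$ and $m\ge1$. Let $t=t(m)$ and $r=\lceil \eps t/(8p)\rceil$. Take a set $X$ of size $m+1$ or $m+2$, and distinct subsets $X_1,\dots,X_r$ of $X$, of size $m$, in which $U$ is available. Then $r\le t\le m$, which forces $m\ge 4096\ln n$.

Two of the sets $X_i$ have at most one common subset of size $m-1$. So, for each $i$, at least $t-(r-1)\ge t/2$ of the sets $X_i-y$ with $y\in T_U(X_i)$ lie in no other $X_j$. The expected number of these sets in $\Omega_\sigma$ is at least $\eps t/2$. If $X_i$ is $U$-poor, the actual number is below $\eps t/4$, an event of probability at most $e^{-\eps t/16}$. These $r$ events concern disjoint families of sets. Hence all the $X_i$ are $U$-poor with probability at most
\[
e^{-\eps tr/16}\le e^{-\eps^2t^2/(128p)}\le n^{-8m}.
\]
There are at most $n\cdot n^{m+3}\cdot n^{2r}\le n^{4m}$ choices of $U,X,X_1,\dots,X_r$. The sum of $n^{-4m}$ over $m\ge4096\ln n$ is below $n^{-\ln n}$. We may therefore assume that no such cluster exists.

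Now let $U$ be available in $X$, and let $t=t(|X|)$. Summing over the $p$ pools, $X$ has fewer than $\eps t/8$ non-rich subsets of size $|X|-1$. This gives (a). It also has fewer than $\eps t/8$ non-rich subsets of size $|X|-2$, and each of them lies in exactly two sets $X-y$. So fewer than $\eps t/4$ positions $y$ admit an $x$ for which $X-y-x$ is not rich. If $X$ is rich, at least $\eps t/4$ positions $y$ of the window have $X-y\in\Omega_\sigma$. This gives (b).
\end{proof}

We call the removal of a position by (a) or (b) a {\bf payment} from $U$. Provided the pools used are available, one payment turns a rich set into a safe set. Two payments, from equal or different pools, turn any set into a safe set.

For the rest of this section and the next, assume by symmetry that $n_0\le n_1$. We take $\sigma=0$ and the single pool $V_1$, in an order fixed in advance.

Call $R\subseteq V_1$ {\bf admissible} if every position of $V_0$ has a successor in $R$. For $A\subseteq V_0$ put
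\[
[A,R]=A\cup(E(A)\cap R).
\]
The pair $(A,R)$ is {\bf won} if Player 0 has a strategy that always moves into $R$ and that wins every consistent play $\rho$ with $\Inf(\rho)\cap V_0\subseteq A$, from any starting position. Every play visits $V_0$ infinitely often, so $(\emptyset,R)$ is won whenever $R$ is admissible. The next lemma adapts the cyclic strategies of \cite{McN,Zie}.

\begin{lemma}\label{L:won}
Let $A\ne\emptyset$ and let $R'\subseteq R$ be admissible. If $[A,R']\in\Omega$ and $(A-x,R')$ is won for every $x\in A$, then $(A,R)$ is won.
\end{lemma}

\begin{proof}
Player 0 goes cyclically through the edges from $A$ to $R'$. Each member of $A$ is the source of one of them. When the current edge is $(x,y)$, she starts the strategy for $(A-x,R')$ afresh and follows it until the token is at $x$. She then moves to $y$ and turns to the next edge.

Let $\rho$ be a consistent play with $\Inf(\rho)\cap V_0\subseteq A$. If she waits forever for some $x$, then $\Inf(\rho)\cap V_0\subseteq A-x$ and she wins. Otherwise all edges from $A$ to $R'$ are used infinitely often. Since she moves only into $R'$, we get $\Inf(\rho)=[A,R']\in\Omega$.
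\end{proof}

\begin{figure}[H]
\centering
\begin{tabular}{l}
\textbf{Input}: $A\subseteq V_0$ and an admissible $R\subseteq V_1$\\
\textbf{Output}: success or failure\\
\textbf{if} $A=\emptyset$ \textbf{then return} success;\\
$X\leftarrow[A,R]$;\\
make $X$ safe, by one payment if $X$ is rich and by two otherwise;\\
$R'\leftarrow R$ without the positions paid;\\
\textbf{if} a payment was impossible or $R'$ is not admissible \textbf{then return} failure;\\
\textbf{for} $x\in A$ \textbf{do}\\
\hspace*{5mm}\textbf{if} $\mathrm{Certify}(A-x,R')$ fails \textbf{then return} failure;\\
\textbf{return} success
\end{tabular}
\caption{The procedure $\mathrm{Certify}(A,R)$. A payment takes the first suitable position.}
\end{figure}

By Lemma \ref{L:won}, if $\mathrm{Certify}(V_0,V_1)$ succeeds on any game whatsoever, then Player 0 fully wins that game. To show that it usually succeeds, put $L=\lceil10^4\eps^{-2}\ln n\rceil$. Since $32\sqrt2/100<0.46$, we have
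\begin{equation}\label{E:half}
t(2s)+1\le s/2\qquad\text{for all } s\ge L.
\end{equation}
Let $Z$ consist of the last $12L$ positions of $V_1$. Call the arena {\bf well connected} if:
\begin{enumerate}
\item[(C1)] $|V_1\setminus E(A)|<L$ for every $A\subseteq V_0$ with $|A|\ge L$, and
\item[(C2)] every position of $V_0$ has at least $3L$ successors in $Z$.
\end{enumerate}

\begin{lemma}\label{L:success}
Suppose that the arena is well connected, that $n_1-n_0\ge30L$, and that the conclusion of Lemma \ref{L:reply} holds. Then $\mathrm{Certify}(V_0,V_1)$ succeeds.
\end{lemma}

\begin{proof}
Follow a branch $(A_0,R_0),(A_1,R_1),\dots$ of the recursion, so that $|A_i|=n_0-i$. Put $X_i=[A_i,R_i]$ and $s_i=|X_i\cap V_1|$. If $s_i\ge\max(L,|A_i|)$, then $|X_i|\le2s_i$. By \eqref{E:half}, the payments of step $i$ are then possible, and they come from the first half of $X_i\cap V_1$. We show by induction on $i$ that this inequality holds and that $R_{i+1}$ is admissible.

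\emph{Case 1: $|A_i|\ge L$.} Let $1\le j<i$. If $E(A_j)=E(A_{j-1})$, then $X_j$ is the safe set $[A_{j-1},R_j]$ with one position removed. So $X_j$ is rich, and step $j$ makes only one payment. The sets $E(A_j)$ decrease, so by (C1) fewer than $L$ indices $j$ have $E(A_j)\neq E(A_{j-1})$. Including step $0$, at most $L$ of the earlier steps made two payments. Hence
\[
|R_i|\ge n_1-i-L\ge|A_i|+29L .
\]
By (C1) again, $s_i\ge|A_i|+28L$. Each position paid is followed by at least $14L$ others, so it is not in $Z$. Thus $Z\subseteq R_{i+1}$, and $R_{i+1}$ is admissible by (C2).

\emph{Case 2: $1\le|A_i|<L$.} All steps of this kind together remove fewer than $2L$ positions. By (C2), each position of $V_0$ keeps at least $L$ successors throughout. So $s_i\ge L>|A_i|$ and $R_{i+1}$ is admissible.
\end{proof}

A random arena violates (C1) with probability at most $n^{2L}2^{-L^2}$, and (C2) with probability at most $ne^{-3L/4}$. Lemmas \ref{L:reply}, \ref{L:won} and \ref{L:success} now give our first theorem.

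\begin{theorem}\label{T:winner}
Take a random arena with $|n_0-n_1|\ge30\lceil10^4\eps^{-2}\ln n\rceil$, and an $\eps$-random condition. With probability $1-O(1/n)$, the player who owns fewer positions fully wins the game. \qed
\end{theorem}

\section{Implementation}

We store the result of each call of Certify, so that no pair $(A,R)$ is processed twice. The first argument can be any subset of $V_0$. The second takes few values, because payments are made near the front of the pool.

\begin{lemma}\label{L:count}
Under the assumptions of Lemma \ref{L:success}, at most $2^{O(\sqrt n\log^{3/2}n)}$ sets $R$ occur in the recursion.
\end{lemma}

\begin{proof}
Put $w=t(n)+1+L$. In a step with $|A|\ge L$, each position paid is among the first $t(n)+1$ members of $E(A)\cap R$. By (C1), it is among the first $w$ members of $R$.

Consider a set $R$ produced by such steps, and let $y$ be the largest position paid so far. Then $R$ contains every position after $y$, and fewer than $w$ positions before $y$. These positions and $y$ determine $R$, which leaves at most $(n+1)^w$ possibilities. The steps with $|A|<L$ remove fewer than $2L$ further positions. The total is at most $(n+1)^{w+2L}$, and $w+2L=O(\sqrt{n\log n})$.
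\end{proof}

The complete algorithm runs Certify for the player with fewer positions. If Certify fails, it runs the algorithm of \cite{LKX23}. It is error-free, and Certify spends polynomial time on each pair $(A,R)$. Lemmas \ref{L:success} and \ref{L:count} yield the following bound.

\begin{theorem}\label{T:upper}
For each $\eps$ there is a deterministic error-free algorithm for Muller games that, under the assumptions of Theorem \ref{T:winner}, runs in time
\[
2^{\min(n_0,n_1)+O(\sqrt n\log^{3/2}n)}
\]
with probability $1-O(1/n)$. \qed
\end{theorem}

\section{A matching lower bound}

We show that the loser can force the infinity set to be close to almost any subset of the winner's positions. An error-free algorithm has to examine all these possibilities.

Put $h=\lfloor\frac12\log_2n\rfloor$. Call $A\subseteq V_\sigma$ {\bf spread} if, for every $B\subseteq V_{\bar\sigma}$ with $|B|\le h$ and every $y\in B$, some member of $A\cap E(y)$ has no successor in $B$.

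\begin{lemma}\label{L:spread}
With probability $1-O(1/n)$, a random arena has the following properties for both values of $\sigma$.
\begin{enumerate}
\item At least half of the subsets of $V_\sigma$ are spread.
\item $|V_\sigma\setminus E(B)|\le4\sqrt n$ for every $B\subseteq V_{\bar\sigma}$ with $|B|\ge h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $A\subseteq V_\sigma$ uniformly, and fix $B$ and $y$. Each $x\in V_\sigma$ is independently a suitable member with probability $2^{-2-|B|}\ge1/(4\sqrt n)$. So none is suitable with probability at most $e^{-\sqrt n/12}$. There are $n^{O(\log n)}$ pairs $(B,y)$, and (1) follows from Markov's inequality.

For (2) it suffices to treat $|B|=h$. The size of $V_\sigma\setminus E(B)$ is then binomial with mean at most $2\sqrt n$. It exceeds $4\sqrt n$ with probability at most $e^{-2\sqrt n/3}$, and there are $n^{O(\log n)}$ sets $B$.
\end{proof}

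\begin{theorem}\label{T:lower}
With probability $1-O(1/n)$, a random arena has the following property. For every condition $\Omega$ and every position $v$, each error-free algorithm makes at least $2^{\min(n_0,n_1)-O(\sqrt n\log n)}$ queries before it names the winner at $v$.
\end{theorem}

\begin{proof}
Assume the conclusion of Lemma \ref{L:spread}. Suppose that a run names Player $\sigma$ after querying the sets of a family $\mathcal Q$. Give all sets outside $\mathcal Q$ to Player $\bar\sigma$. The run is unaffected, so Player $\sigma$ still has a winning strategy from $v$. Every play consistent with this strategy has its infinity set in $\mathcal Q$.

Let $A\subseteq V_\sigma$ be spread. For each $y\in V_{\bar\sigma}$ the set $A\cap E(y)$ is nonempty. Let Player $\bar\sigma$ go through this set cyclically on successive visits to $y$. Let $I\in\mathcal Q$ be the infinity set of the resulting play, and put $B=I\cap V_{\bar\sigma}$. Then $B\neq\emptyset$ and $I\cap V_\sigma=A\cap E(B)$. Every member of this set has a successor in $B$. As $A$ is spread, this forces $|B|>h$. Hence $A$ is obtained from $I\cap V_\sigma$ by adding at most $4\sqrt n$ positions.

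One set $I$ therefore arises from at most $(n+1)^{4\sqrt n}$ sets $A$. It follows that $|\mathcal Q|\ge2^{n_\sigma-1}(n+1)^{-4\sqrt n}$.
\end{proof}

In a fair game $n_0$ is binomial. It takes each value with probability $O(1/\sqrt n)$, and it is within $\sqrt{n\ln n}$ of $n/2$ with probability $1-O(n^{-2})$. Conditioning on the owners gives the next statement.

\begin{corollary}
With probability $1-O(\log n/\sqrt n)$, a fair game is fully won by the player with fewer positions, is decided by the algorithm of Theorem \ref{T:upper} in time $2^{n/2+O(\sqrt n\log^{3/2}n)}$, and requires $2^{n/2-O(\sqrt n\log n)}$ queries from every error-free algorithm. \qed
\end{corollary}

\section{Applications to arbitrary arenas}\label{S:App}

Lemma \ref{L:reply} also lets us control a random condition through the design of the arena. We use a variant of the trap-depth game of Grinshpun, Phalitnonkiat, Rubin and Tarfulea \cite{GPRT}.

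\begin{definition}
In the {\bf contest} for Player $\sigma$, this player is the {\bf defender} (she), and Player $\bar\sigma$ is the {\bf challenger} (he). He starts by choosing a $\sigma$-trap $X_0$ of $V$. She answers each $X_i$ with a $\bar\sigma$-trap $Y_i$ of $X_i$ that belongs to $\Omega_\sigma$, where $Y_i=X_i$ is allowed. He then chooses, if he can, a $\sigma$-trap $X_{i+1}\ne Y_i$ of $Y_i$.
\end{definition}

\begin{lemma}\label{L:contest}
If the defender has a strategy that always provides an answer, then she fully wins the Muller game.
\end{lemma}

\begin{proof}
Otherwise, by Lemma \ref{L:known}, the challenger can choose a set $X_0$ that he fully wins. If he fully wins $X_i$, then he fully wins $Y_i$. By Lemma \ref{L:known} he can then choose a set $X_{i+1}$ that he fully wins. This gives an infinite strictly decreasing sequence of subsets of $V$, which is impossible.
\end{proof}

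A position is {\bf present} if it lies in the current set of the contest. The definition of a trap gives the following rule.
\begin{equation}\tag{$*$}
\begin{gathered}
\text{While a position of the defender is present,}\\
\text{the challenger has removed none of its successors.}
\end{gathered}
\end{equation}
Below, $P\to P'$ means that there is an edge from each member of $P$ to each member of $P'$.

\subsection{Guessing the winner is PSPACE-hard}

Let $\Phi=Q_qx_q\cdots Q_1x_1\,\varphi$ be a quantified Boolean formula, where $\varphi$ is a conjunction of nonempty clauses. The variable $x_i$ is existential for odd $i$, and then we put $\sigma_i=0$. It is universal for even $i$, and then we put $\sigma_i=1$. Deciding such formulas is PSPACE-complete. As in \cite{HD}, our arena has a part that evaluates $\varphi$ and a chain of levels for the variables. Here the sizes of the levels do the work that a specially designed condition does there.

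The {\bf core} has a root $o\in V_1$, a position in $V_0$ for each clause, and a position in $V_1$ for each of the $2q$ literals. Edges lead from $o$ to the clauses, and from each clause to its literals. Each literal $\lambda$ of $x_i$ has an {\bf entry} $e_\lambda\in V_{\bar\sigma_i}$. For odd $i$ the entry is $\lambda$ itself. For even $i$ it is a further core position, which is the only successor of $\lambda$. Let $J$ be the size of the core, and put
\[
K=J^4,\qquad M=(2q+1)K,\qquad d_i=2iK .
\]
{\bf Level} $i$ consists of:
\begin{itemize}
\item a set $F_i\subseteq V_{\sigma_i}$, divided into halves $F_{x_i}$ and $F_{\neg x_i}$ of size $M$ each;
\item a set $G_i\subseteq V_{\bar\sigma_i}$ of size $2M-d_i$;
\item a position $z_i\in V_{\sigma_i}$.
\end{itemize}
The remaining edges are $e_\lambda\to F_\lambda$ for each literal $\lambda$, $F_i\to G_i\to z_i$ for each $i$, $z_i\to F_{i-1}$ for $i>1$, and $z_1\to o$. The resulting arena $\mathcal A_\Phi$ is bipartite and has $n=O(J^6)$ positions. All its cycles pass through $o$, so $o$ is always present.

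Let $\sigma=0$ if $\Phi$ is true, and $\sigma=1$ otherwise. Player $\sigma$ is the defender. Her pool $U_i$ is whichever of $F_i$ and $G_i$ lies in $V_{\bar\sigma}$. We order $F_i$ so that its last two members lie in different halves. There are $q\le J$ pools, so $t(n)=O(J^{7/2}\sqrt{\log J})$. For large $J$, therefore,
\begin{equation}\label{E:K}
K-2J-2\ge t(n)+2 .
\end{equation}

\begin{lemma}\label{L:qbf}
If \eqref{E:K} and the conclusion of Lemma \ref{L:reply} hold, then Player $\sigma$ fully wins $(\mathcal A_\Phi,\Omega)$.
\end{lemma}

\begin{proof}
The defender keeps a current level $j$, initially $q$, and a growing partial assignment. It gives values to $x_q,\dots,x_{j+1}$, and also to $x_j$ if $\sigma_j=\sigma$. She sets her own variables by a winning strategy in the evaluation game of $\Phi$.

Evaluate the core in three-valued logic, giving each entry the value of its literal. Call a core position {\bf good} if its value is the one she wants (true if $\sigma=0$, false if $\sigma=1$). Call it {\bf bad} if it has the opposite value. These labels persist as the assignment grows. The root is never bad, since the assignment extends to a total one that she wins. She answers a set $X$ in three steps.

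\smallskip
\emph{Step 1: advance.} If $\sigma_j=\sigma$, level $j$ is finished when the good entry of $x_j$ is absent. If $\sigma_j\ne\sigma$, it is finished when some entry of $x_j$ is absent, and she then sets $x_j$ so that this entry is good. While level $j$ is finished, she decreases $j$.

We claim that $j$ never reaches $0$. Otherwise the assignment is total, $o$ is good, and all good entries are absent. Consider a present good core position that is not an entry. If it is the challenger's, all its successors are good, and one is present. If it is hers, it has a good successor. This successor is present by $(*)$, because the only core positions she ever removes are bad. Starting from $o$, we reach a present good entry, a contradiction.

\smallskip
\emph{Step 2: clean.} She removes all levels above $j$, all bad core positions, and $F_\lambda$ for every bad literal $\lambda$.

The result is a $\bar\sigma$-trap of $X$. Indeed, $o$ remains. The level positions removed have no remaining predecessors, because the good entries above level $j$ are absent. A remaining position with a bad successor is not bad itself. So it is hers and has a successor that is not bad, and that successor is present by $(*)$.

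\smallskip
Before describing Step 3, we note that \emph{the challenger has removed nothing from $U_1,\dots,U_j$.} An entry of $x_j$ is present, so the subarena $X$ meets each of $F_i$, $G_i$ and $\{z_i\}$ for $i\le j$. If $U_i=G_i$, apply $(*)$ to a present member of $F_i$. If $U_i=F_i$ and $i<j$, apply it to $z_{i+1}$. If $U_j=F_j$, apply it to the two entries of $x_j$.

\smallskip
\emph{Step 3: pay.} Call a round special if it is the first, or if the challenger has just removed a core position. There are at most $J+1$ special rounds. In each of them she reaches a safe set by two payments from $U_j$.

In any other round, Steps 1 and 2 change nothing. The set $X$ is her previous safe answer, less some members of the sets $(F_i\cup G_i)\setminus U_i$ with $i\le j$. If just one position was removed, then $X$ is rich and she makes one payment for it. Otherwise she selects two removed positions and makes one payment for each. She chooses the pools as follows.
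\begin{itemize}
\item For a position of $G_i$, she pays from $F_i$.
\item For a position of $F_i$, she pays from $F_{i+1}$ if $i<j$ and she has done so fewer than $d_i+K$ times for positions of $F_i$. Otherwise she pays from $G_i$.
\end{itemize}

We claim that these rules never demand more than $|U_i|-K$ payments from $U_i$. If $U_i=F_i$, the demand is at most
\[
|G_i|+d_{i-1}+K=2M-K .
\]
Let $U_i=G_i$. If the allowance of $d_i+K$ payments from $F_{i+1}$ has been used up, the demand is at most $2M-d_i-K=|G_i|-K$. If it has not, then all demands on $G_i$ arose while $j=i$. By then Step 2 had removed one half of $F_i$, so the demand is at most $M\le|G_i|-K$. This proves the claim.

Allowing for the special rounds, at least $K-2J-2$ members of a pool are present whenever she pays from it. By \eqref{E:K}, the pool is available and its last two members are never paid. All predecessors of a paid position are hers, and each of them keeps a successor. So her answer is a safe $\bar\sigma$-trap of $X$, and Lemma \ref{L:contest} applies.
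\end{proof}

Combining Lemmas \ref{L:reply} and \ref{L:qbf}, we obtain the reduction.

\begin{theorem}\label{T:pspace}
The arena $\mathcal A_\Phi$ is computable from $\Phi$ in polynomial time. For all sufficiently large $\Phi$ and every $\eps$-random condition, with probability at least $1-n^{-\ln n}$, Player 0 fully wins if $\Phi$ is true and Player 1 fully wins if $\Phi$ is false. \qed
\end{theorem}

The randomness can be fixed once and for all.

\begin{corollary}
Let $\Omega^*$ contain each finite set of positive integers independently with probability $1/2$. Almost surely the following problem is PSPACE-hard: given an arena on $\{1,\dots,n\}$, does Player 0 fully win under the restriction of $\Omega^*$ to this set?
\end{corollary}

\begin{proof}
Number the positions of $\mathcal A_\Phi$ so that the levels come first. Then $n$ and the pools depend only on $(q,J,\sigma)$. The failure probabilities in Lemma \ref{L:reply}, over all these triples with $J$ large, sum to at most $\sum_J2J\cdot J^{-\ln J}<\infty$. By the Borel--Cantelli lemma, the reduction is almost surely correct for all but finitely many $\Phi$. These can be handled by a table.
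\end{proof}

\subsection{Guessing the winner needs many queries}

We now build an arena on which the winner depends on a search through many disjoint parts of $\Omega$. Player 0 will choose a word, and the condition will be tested on a cycle that records the word. She could profit from leaving a few letters undecided. We use an error-correcting code to make this expensive.

There are constants $d$ and $0<\gamma<1$ for which the following holds for infinitely many $N$ \cite{SS}. There is a system of $N/2$ homogeneous parity checks on variables $x_1,\dots,x_N$, with $2d$ variables in each check and each variable in $d$ checks, such that every set $S$ of at most $\gamma N$ variables meets at least $3d|S|/4$ checks. Counting incidences shows that at least $d|S|/2$ checks meet $S$ exactly once. Hence:
\begin{equation}\label{E:unique}
\begin{gathered}
\text{if $|S|\le\gamma N$, then at least half of the members of $S$}\\
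\text{lie in a check that contains no other member of $S$.}
\end{gathered}
\end{equation}

Let $k=2^b-1$ be the largest number of this form with $k\le N/2$. Add the checks $x_1=x_2$, $x_2=x_3,\dots$ one at a time, until the solution space has dimension exactly $k$. This preserves \eqref{E:unique}. We call the $2^k$ solutions {\bf codewords}.

Put $\ell=\lceil\log_2N\rceil+1$. The arena $\mathcal B_N$ has {\bf literals} $(x,a,i)\in V_1$ for each variable $x$, value $a\in\{0,1\}$ and layer $0\le i\le\ell$. They are joined by three structures.
\begin{itemize}
\item \emph{The ring} has positions $u_1,\dots,u_{N+1}\in V_0$, positions $v,v'\in V_1$, and a set $B\subseteq V_0$ of size $b$. Its edges are $u_j\to(x_j,a,0)\to u_{j+1}$ and $u_{N+1}\to v\to B\to v'\to u_1$.
\item \emph{The tests.} From $(x,a,i)$ with $i<\ell$, Player 1 may move to $(x,a,i,c)$, where $c$ is a check containing $x$. Player 0 moves on to $(c,\beta,i)$, where $\beta$ is an assignment to the variables of $c$ that satisfies $c$ and has $\beta(x)=a$. Player 1 moves on to $(c,\beta,i,x')$, where $x'\in c$. The only successor of this position is $(x',\beta(x'),i+1)$.
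\item \emph{The pools.} Let $J$ be the number of positions defined so far, and put $M=\lceil6J/(\gamma N)\rceil$. Each literal $\lambda$ of layer $\ell$ has its own set $F_\lambda\subseteq V_0$ of size $M$. Let $F$ be the union of these sets. There is also a set $G\subseteq V_1$ of size $MN+2J$. The edges are $\lambda\to F_\lambda$ and $F\to G\to u_1$.
\end{itemize}
Here $n=\Theta(J)=\Theta(N\log N)$, and every cycle passes through $u_1$. For a codeword $\alpha$, let $C_\alpha$ consist of $v$, $v'$, all the $u_j$, and the literals $(x,\alpha(x),0)$. Call $\alpha$ {\bf lucky} if $C_\alpha\cup B'\in\Omega$ for each of the $k$ nonempty sets $B'\subseteq B$.

\begin{lemma}\label{L:lucky}
Let $\Omega$ be uniform. With probability at least $1-2n^{-\ln n}$, Player 0 fully wins $(\mathcal B_N,\Omega)$ if some codeword is lucky, and Player 1 fully wins it otherwise.
\end{lemma}

\begin{proof}
Give Player 0 the pool $G$. Give Player 1 the pool obtained from $F$ by leaving out one member of each $F_\lambda$. Assume the conclusion of Lemma \ref{L:reply} for both players. For large $N$ we have $J-2>t(n)$. We apply Lemma \ref{L:contest} in each case.

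\emph{Case 1: a codeword $\alpha$ is lucky.} Player 0 defends. In the first round she removes all literals and test positions that disagree with $\alpha$, and the sets $F_\lambda$ of the literals that disagree. This gives a $1$-trap. Indeed, the challenger's remaining positions lose no successor, and each of hers keeps one by $(*)$.

As long as the current set meets $F$, rule $(*)$ shows that the challenger has not touched $G$. She pays twice from $G$ in the first round. Later she pays once if he has removed one position, and twice if he has removed more. After the first round he can remove at most $MN+J$ positions outside $G$. So at least $J-2$ members of $G$ remain, and these payments give valid answers.

Once her current set $X$ misses $F$, it contains no test position and no literal above layer $0$. Then $X\setminus G$ is a $1$-trap of the form $C_\alpha\cup B'$ with $B'\neq\emptyset$, and she answers with it. All later sets have this form too. They belong to $\Omega$, so she answers each with itself.

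\emph{Case 2: no codeword is lucky.} Player 1 defends. Until her last answer she removes only members of $F$. Start at $u_1$, and use $(*)$ at her positions and the subarena property at his. We find that $v$, $v'$, all the $u_j$ and all of $B$ are present, as is a literal of each variable in layer $0$. Similarly, if $(x,a,i)$ is present and $i<\ell$, then so is $(x,a,i+1)$. Let $S_i$ be the set of variables both of whose literals are present in layer $i$.

Suppose first that $|S_\ell|>\gamma N$. She removes $F_\lambda$ for each absent $\lambda$ and then pays from her pool. She pays twice in the first round, and twice whenever the challenger has removed a position outside $F\cup G$. In all other rounds, $(*)$ shows that he has removed only members of $G$. She then pays once if he removed one, and twice otherwise. So she makes at most $|G|+2J+2$ payments in total. More than $(1+\gamma)N$ literals of layer $\ell$ are present, and he has not touched their sets $F_\lambda$. Since $J\ge2N$, the number of present members of her pool is at least
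\[
(M-1)(1+\gamma)N-|G|-2J-2\ \ge\ \gamma MN-2N-4J-2\ \ge\ J-2 .
\]
The payments are therefore possible. Each present $\lambda$ keeps the successor left out of the pool, so her answers are $0$-traps.

Suppose now that $|S_\ell|\le\gamma N$. Let $x\in S_i$ with $i<\ell$, and let $c$ be a check containing $x$. There are present positions $(c,\beta,i)$ and $(c,\beta',i)$ with $\beta(x)\ne\beta'(x)$. Both assignments satisfy the parity check $c$, so they also differ at some $x'\ne x$. By $(*)$, both $x$ and $x'$ lie in $S_{i+1}$. Thus $S_i\subseteq S_{i+1}$, and \eqref{E:unique} applied to $S_{i+1}$ gives $|S_i|\le|S_{i+1}|/2$. By the choice of $\ell$ we get $S_0=S_1=\emptyset$.

Layers $0$ and $1$ therefore describe one assignment $\alpha$. Each check $c$ has a present position $(c,\beta,0)$, and $\beta$ must agree with $\alpha$. So $\alpha$ is a codeword. It is not lucky, so some set $C_\alpha\cup B'$ with $B'\ne\emptyset$ belongs to $\Omega_1$. This set is a $0$-trap of the current set, and she answers with it. It has no proper $1$-trap, so the contest ends.
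\end{proof}

The existence of a lucky codeword is the ``tribes'' function of Ben-Or and Linial \cite{BL}, applied to $k2^k$ entries of $\Omega$.

\begin{theorem}\label{T:guess}
There is a constant $c>0$ such that, for infinitely many $n$, some arena with $n$ positions has the following property. Under a uniform condition, any randomised algorithm that makes at most $2^{cn/\log n}$ queries names the winner at a given position with probability at most $1-1/e+o(1)$. For large $n$ this is less than $2/3$.
\end{theorem}

\begin{proof}
Take $\mathcal B_N$. The $2^k$ codewords concern disjoint families of sets, so they are lucky independently, each with probability $2^{-k}$. Consider an algorithm that makes at most $2^{k/2}$ queries. Whenever it queries a set $C_\alpha\cup B'$, reveal the whole family of $\alpha$. It meets a lucky codeword with probability at most $2^{-k/2}$. Given any run in which it meets none, a lucky codeword exists with probability $1-1/e+o(1)$. So it predicts whether one exists with probability at most $1-1/e+o(1)$. By Lemma \ref{L:lucky}, the same bound holds for naming the winner. Finally, $k=\Theta(N)=\Theta(n/\log n)$.
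\end{proof}

\section{Conclusion}

Several questions remain. The first concerns arenas with $|n_0-n_1|=O(\log n)$, which Theorems \ref{T:winner} and \ref{T:upper} do not cover. Such arenas are rare among fair games, but they dominate if all labelled bipartite arenas are counted equally. We conjecture that, under a uniform condition, a gap of one position already decides the game with high probability, and that for $n_0=n_1$ the winner is the player $\sigma$ with $V\in\Omega_\sigma$. Second, the logarithm in Theorem \ref{T:guess} comes from the number of test layers, and we do not know whether it can be removed. Finally, we do not know whether a uniform condition allows running time $(2-\delta)^n$, for some $\delta>0$, on every arena.

\end{document}
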